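# Uniform convergence of the two-level parallel full approximation scheme in space and time for linear parabolic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolten, Moser and Speck identified the "parallel full approximation scheme in space and time" (PFASST) for linear problems as a two-grid iteration and left open whether it also converges like one. We prove that it does for self-adjoint parabolic problems with Gauß–Radau nodes and spatial coarsening, under assumptions on the transfer operators that are familiar from elliptic multigrid. With one sweep per level and a CFL number $\mu$ above a fixed threshold, the error decays geometrically, uniformly in the number of time steps, the mesh size and the step size. We determine the best uniform rate as $\mu\to\infty$. For arbitrary $\mu$, a number of fine sweeps of order $\max(1,1/\mu)$ is sufficient and necessary. The upper bounds need conditions on the sweep. We verify them for the LU preconditioner with up to five nodes, for implicit Euler with up to three nodes, and for a symmetrized LU preconditioner with any number of nodes.

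## 1. Introduction

When the spatial unknowns of a simulation cannot keep more cores busy, further speedup has to come from the time direction. Iterative methods such as Parareal [3] therefore treat $L$ time steps at once. Ideally, their iteration count stays bounded as $L$ grows and the mesh is refined. For parabolic problems, results of this type exist for Parareal and multigrid reduction in time [4, 5] and for multigrid methods that coarsen in space [6, 7].

PFASST, introduced by Emmett and Minion [8], is harder to analyze because it solves no time step exactly. On each level it performs only sweeps of spectral deferred corrections (SDC) [9]. Bolten, Moser and Speck [1, Theorem 1] showed that the linear two-level algorithm has the iteration matrix of a two-grid method. For periodic problems they reduced this matrix to blocks that can be examined numerically. They did not prove convergence, and they named the smoothing and approximation properties, together with the lack of structure in the quadrature matrices, as open problems.

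In [2], the same authors proved convergence in the limits $\mu\to0$ and $\mu\to\infty$ of the CFL number, with constants that may depend on $L$ and on the spatial matrix. In the first limit they bound the spectral radius by $c\mu^{1/L}$. They also examined growing $L$, obtained an approximation property under additional assumptions, and found that the classical smoothing property fails. Kremling and Speck [10] treated multi-level SDC on one small time step. Gander, Lunet, Ruprecht and Speck [11] bounded the error of PFASST for the scalar Dahlquist equation in terms of norms of its block operators. To our knowledge, no earlier result gives a convergence factor below one that is uniform in both $L$ and the spatial mesh.

The goal of this paper is such a result for the iteration matrix of [1]. We assume self-adjoint positive definite spatial operators and the elliptic two-grid conditions (A1)–(A3) below. No periodicity in space or time is needed. We show the following.

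* For a stable sweep (Definition 1), the method with one sweep per level is governed by a number $q_*$ that depends only on the quadrature matrices. If $q_*<q<1$ and $\mu\ge\mu_0$, then $k$ iterations reduce the error by $Cq^k$, where $C$ and $\mu_0$ do not depend on $L$, the mesh or the step size. No $q<q_*$ is possible under refinement (Theorems 1 and 2).
* For a smoothing sweep (Definition 1) and every $\mu>0$, uniform convergence holds with $O(\max(1,1/\mu))$ fine sweeps. This order cannot be lowered (Theorems 3 and 4).
* For every number $M$ of nodes, an explicit triangular preconditioner meets all these conditions, and its $q_*$ equals the stiff-limit factor of serial SDC. The conditions also hold for LU with $M\le5$ and implicit Euler with $M\le3$ (Theorems 5 and 6).

The division into smoothing and approximation is due to Hackbusch [12]. Transforming in time to obtain a family of spatial two-grid problems goes back to Lubich and Ostermann [6], and Toeplitz symbols are used in [2, 5]. We state both properties in terms of the spatial operator rather than the space-time matrix, which avoids the obstruction found in [2].

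Section 2 fixes the setting, Section 3 proves the two properties, and Section 4 contains the convergence theorems. Section 5 deals with the quadrature matrices and Section 6 with model problems. Section 7 concludes.

## 2. The two-level PFASST iteration

### 2.1. Preliminaries and notation

We consider $\Delta t\,U'=-AU$, so the step size is absorbed into $A$. The operator $A$ acts on a finite-dimensional complex inner product space, and $\mu=\|A\|$ is the CFL number. For the heat equation, $\mu$ is proportional to $\Delta t/\Delta x^2$. The coarse operator $\tilde A$ acts on a space of smaller dimension, and $P$ and $R$ are interpolation and restriction. Except in Theorem 4, $A$ and $\tilde A$ are self-adjoint and positive definite.

Let $0=\tau_0<\tau_1<\dots<\tau_M=1$, where $\tau_1,\dots,\tau_M$ are the right Gauß–Radau nodes with Lagrange polynomials $\ell_j$. The quadrature matrix is $Q=(\int_0^{\tau_m}\ell_j)_{m,j}$. Its last row contains the weights $w_j>0$, whose sum is one.

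An SDC sweep replaces $Q$ by a real lower triangular matrix $Q_\Delta$. The implicit Euler choice has entries $\tau_j-\tau_{j-1}$ for $j\le m$. The LU choice [13, 14] is the lower triangular factor in $Q=Q_{\rm LU}\,\mathcal U$, with $\mathcal U$ unit upper triangular.

This factorization exists because all leading blocks of $Q$ are nonsingular (cf. [15]). Indeed, extend a null vector of the leading $m\times m$ block by zeros and interpolate it by a polynomial of degree less than $M$. A primitive of this polynomial vanishes at $\tau_0,\dots,\tau_m$. By Rolle's theorem the polynomial has $M$ zeros in total, so it is zero.

### 2.2. The iteration matrix

Let $E$ be the $L\times L$ lower shift and $H=\mathbf 1e_M^T\in\mathbb R^{M\times M}$. We omit Kronecker products with identities. Thus $E$ acts on the time steps, $H,Q,Q_\Delta$ act on the nodes, and $A,\tilde A,P,R$ act in space. Norms are Euclidean over steps and nodes. The composite collocation matrix and the two preconditioners are
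$$\mathbf M=I-EH+QA,\qquad \hat{\mathbf B}=I+Q_\Delta A,\qquad \tilde{\mathbf B}=I-EH+Q_\Delta\tilde A .$$
We study
$$\mathbf T_\nu=(I-\hat{\mathbf B}^{-1}\mathbf M)^\nu\,\mathbf T_{\rm CGC},\qquad \mathbf T_{\rm CGC}=I-P\tilde{\mathbf B}^{-1}R\,\mathbf M. \tag{1}$$
By [1, Theorem 1], $\mathbf T_1$ is the iteration matrix of PFASST. For $\nu>1$, the fine level performs $\nu$ parallel sweeps and passes the end values to the next processor after each of them.

To describe a single spatial mode, replace $A$ by $z>0$ and $E$ by a number $|\zeta|\le1$. With $D=I-\zeta H$, put
$$K=z(I+zQ_\Delta)^{-1}(Q_\Delta-Q),\qquad \varphi=(I+zQ_\Delta)^{-1}\mathbf 1,\qquad r_j=e_M^TK^j\varphi,$$
$$S=K+\zeta\varphi e_M^T,\qquad G=z(D+zQ_\Delta)^{-1}(Q_\Delta-Q).$$
Here $K$ describes serial SDC, $S$ the block Jacobi sweep and $G$ the block Gauß–Seidel sweep. We also set
$$K_\infty=I-Q_\Delta^{-1}Q,\qquad v=e_M^TQ_\Delta\mathbf 1,\qquad q_0=|v-1|/v .$$

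**Definition 1.** The matrix $Q_\Delta$ is *stable* if its diagonal is positive, $v>0$, and $|r_0(z)|<1$ for all $z>0$. In this case
$$q_*=\max\Big\{\rho(K_\infty),\ \sup_{z>0,\,|\zeta|=1}\rho(SG)\Big\}.$$
A stable $Q_\Delta$ is *smoothing* if $v>1/2$, $\rho(K_\infty)<1$, and $\rho(S)<1$ for all $z>0$ and $|\zeta|=1$.

Implicit Euler is stable for every $M$, since $v=1$ and $r_0=\prod_m(1+z(\tau_m-\tau_{m-1}))^{-1}$.

For the spatial part, let
$$Z=A^{-1}-P\tilde A^{-1}R,\qquad Y=RA^{-1}-\tilde A^{-1}R,\qquad \Theta=AZ .$$
We use the following assumptions, with a constant $c_0$.

* **(A1)** $\|P\|\le c_0$ and $\|AP\tilde A^{-1}\|\le c_0$.
* **(A2)** $\|Z\|\le c_0/\mu$ and $\|Y\|\le c_0/\mu$.
* **(A3)** Either $\tilde A=RAP$, or $R=P^*$ and $\tilde A\ge RAP$.

These are conditions on the elliptic problem and do not depend on $\Delta t$. The bound on $Z$ is the approximation property of [12]. Below, $C$, $c>0$ and the constants in $O(\cdot)$ depend only on $Q$, $Q_\Delta$, $c_0$ and, where present, the rate $q$.

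### 2.3. Passing to the symbol

**Lemma 1.** *If $Q_\Delta$ is stable, then*
$$F=z(D+zQ_\Delta)^{-1},\quad (D+zQ_\Delta)^{-1}D,\quad S,\quad G,\quad z(S-K_\infty),\quad z(G-K_\infty)$$
*are bounded for $z>0$ and $|\zeta|\le1$.*

*Proof.* We have $r_0=1-vz+O(z^2)$ near zero and $r_0\to0$ as $z\to\infty$. Hence $1-|r_0|\ge cz/(1+z)$. Also $\|(I+zQ_\Delta)^{-1}\|\le C/(1+z)$. The Sherman–Morrison formula
$$(D+zQ_\Delta)^{-1}=\Big(I+\frac{\zeta\varphi e_M^T}{1-\zeta r_0}\Big)(I+zQ_\Delta)^{-1} \tag{2}$$
now bounds $F$. Further,
$$(D+zQ_\Delta)^{-1}D=I-FQ_\Delta,\qquad G=F(Q_\Delta-Q),\qquad z(G-K_\infty)=-FDK_\infty .$$
The claims for $S$ follow because $K=G|_{\zeta=0}$ and $(1+z)\varphi$ is bounded. ∎

Let $T_\nu(\zeta)$ and $T_{\rm CGC}(\zeta)$ be obtained from (1) by substituting $\zeta$ for $E$. For stable $Q_\Delta$, these rational functions have no poles in $|\zeta|\le1$. Thus $\mathbf T_\nu^k$ is the lower triangular block Toeplitz matrix with symbol $T_\nu(\zeta)^k$. The norms of the finite sections of a block Toeplitz operator increase to the supremum norm of its symbol [16], so
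$$\sup_{L}\|\mathbf T_\nu^k\|=\max_{|\zeta|=1}\|T_\nu(\zeta)^k\|. \tag{3}$$

For a matrix function $X(z)$, the spectral theorem defines $X(A)$, with $\|X(A)\|\le\sup_{0<z\le\mu}\|X(z)\|$. In this notation $T_\nu(\zeta)=S(A)^\nu T_{\rm CGC}(\zeta)$. We use two elementary facts.

* **(F1)** A bounded family of $M\times M$ matrices with spectral radii at most $q'<q$ has uniformly bounded resolvents on $|\kappa|\ge q$. This follows from Cramer's rule.
* **(F2)** If $\|(\kappa-T)^{-1}\|\le C$ for all $|\kappa|\ge q$, then $\|T^k\|\le Cq^{k+1}$. This follows from Cauchy's formula.

## 3. Approximation and smoothing

### 3.1. The coarse-grid correction

Without coarsening, the coarse-grid correction would be $G(A)$. The next lemma expresses the effect of coarsening exactly. It takes the place of the Fourier block diagonalization in [1].

**Lemma 2.** *Let $Q_\Delta$ be stable and assume (A1) and (A2). For $|\zeta|\le1$ there is an operator $\Xi$ with*
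$$T_{\rm CGC}(\zeta)=G(A)+\Xi A\,(I-G(A)),\qquad \|\Xi\|\le C/\mu,\qquad \|A\Xi-\Theta\|\le C/\mu .$$

*Proof.* Put $B=D+Q_\Delta A$ and $\tilde B=D+Q_\Delta\tilde A$. Since $D+QA=B(I-G(A))$,
$$T_{\rm CGC}(\zeta)=G(A)+(I-P\tilde B^{-1}RB)(I-G(A)).$$
Expanding both sides shows that $RB=\tilde B\tilde A^{-1}RA+DYA$. Therefore $I-P\tilde B^{-1}RB=\Xi A$, where
$$\Xi=Z-P(\tilde B^{-1}D)Y,\qquad A\Xi-\Theta=-(AP\tilde A^{-1})F(\tilde A)DY .$$
Lemma 1, applied on the spectrum of $\tilde A$, and (A1), (A2) give both bounds. ∎

### 3.2. The block Jacobi smoother

**Lemma 3.** *Let $Q_\Delta$ be stable with $v>1/2$, and let $|\zeta|=1$.*

*(a) We have $\limsup_{z\to0}\sup_{\nu\ge1,\,|\zeta|=1}\rho(GS^\nu)\le q_0<1$. Moreover, $q_*\ge q_0$.*

*(b) If $Q_\Delta$ is smoothing, then $\|S^\nu\|\le Ce^{-c\nu\min(z,1)}$. Consequently,*
$$\|S(A)^\nu\|\le C,\qquad \|AS(A)^\nu\|\le C\big(\nu^{-1}+\mu e^{-c\nu}\big).$$

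*Proof.* For small $z$ we have $S=\zeta H+z(Q_\Delta-Q-\zeta Q_\Delta H)+O(z^2)$. The matrix $\zeta H$ has the simple eigenvalue $\zeta$, with right and left eigenvectors $\mathbf 1$ and $e_M^T$. Its other eigenvalues are zero. Hence, uniformly in $\zeta$, the matrix $S$ has a simple eigenvalue
$$\lambda=\zeta(1-vz)+(v-1)z+O(z^2)$$
with spectral projector $\Pi=H+O(z)$. Since $v>|v-1|$, we get $|\lambda|\le1-cz$ for $z\le z_0$, with some small $z_0>0$. Also $S^\nu=\lambda^\nu\Pi+(S(I-\Pi))^\nu$ and $S(I-\Pi)=O(z)$. After reducing $z_0$, this gives, uniformly in $\nu\ge1$,
$$S^\nu=\lambda^\nu H+O(z),\qquad \|S^\nu\|\le Ce^{-c\nu z}\qquad (z\le z_0). \tag{4}$$

By (2), the only possibly nonzero eigenvalue of $GH$ is
$$e_M^TG\mathbf 1=\frac{(v-1)z+O(z^2)}{1-\zeta r_0}.$$
Its modulus is at most $q_0+O(z)$, and for $\zeta=1$ it tends to $q_0$. The spectral radius is uniformly continuous on bounded sets of $M\times M$ matrices, and $\rho(GS)=\rho(SG)$. This proves (a).

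For (b), set $S=K_\infty$ at $z=\infty$. The matrices $S$ with $z_0\le z\le\infty$ form a compact family with spectral radii below one. By (F1) and (F2), their powers are bounded by $Ce^{-c\nu}$. Together with (4), this proves the first estimate. The last one follows by maximizing $ze^{-c\nu\min(z,1)}$ over $0<z\le\mu$. ∎

## 4. Convergence of PFASST

### 4.1. One sweep per level

The correction term in Lemma 2 does not tend to zero as $\mu\to\infty$. We therefore isolate its limit, in which the quadrature layer and the spatial layer decouple.

**Theorem 1.** *Let $Q_\Delta$ be stable with $q_*<1$ and assume (A1)–(A3). For every $q\in(q_*,1)$ there are $C$ and $\mu_0$, depending only on $q,c_0,Q,Q_\Delta$, such that $\mu\ge\mu_0$ implies*
$$\|\mathbf T_1^k\|\le Cq^k\qquad\text{for all }k\ge0\text{ and }L\ge1 .$$
*If $K_\infty$ is nilpotent, as it is for the LU preconditioner, (A3) is not needed.*

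*Proof.* Let $|\zeta|=1$ and $|\kappa|\ge q$. By (3) and (F2), it suffices to bound $(\kappa-T_1(\zeta))^{-1}$ uniformly. By Lemma 1 and (F1), $\mathcal R=(\kappa-S(A)G(A))^{-1}$ is uniformly bounded. Lemma 2 gives
$$\kappa-T_1(\zeta)=\mathcal R^{-1}-\mathcal X\mathcal Y,\qquad \mathcal X=S(A)\Xi,\qquad \mathcal Y=A(I-G(A)),$$
where $\|\mathcal X\|\le C/\mu$ and $\|\mathcal Y\|\le C\mu$. In view of the Woodbury identity
$$(\kappa-T_1(\zeta))^{-1}=\mathcal R+\mathcal R\mathcal X(I-\mathcal Y\mathcal R\mathcal X)^{-1}\mathcal Y\mathcal R,$$
we only need a uniformly bounded inverse of $I-\mathcal Y\mathcal R\mathcal X$.

Define
$$\Psi(z)=(I-G)(\kappa-SG)^{-1}S,\qquad \Psi_\infty=(I-K_\infty)(\kappa-K_\infty^2)^{-1}K_\infty .$$
Lemma 1 and the resolvent identity show that $z(\Psi(z)-\Psi_\infty)$ is uniformly bounded. Both estimates of Lemma 2 then yield
$$\mathcal Y\mathcal R\mathcal X=A\Psi(A)\Xi=\Psi_\infty A\Xi+O(1/\mu)=\Psi_\infty\Theta+O(1/\mu). \tag{5}$$

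Bring $K_\infty$ to triangular form by a unitary transformation. Then $I-\Psi_\infty\Theta$ becomes block triangular with $M\times M$ blocks. The blocks are bounded because $\|\Theta\|\le c_0$. The diagonal blocks are $I-\psi\Theta$, where $\psi=\lambda(1-\lambda)/(\kappa-\lambda^2)$ and $\lambda$ is an eigenvalue of $K_\infty$. In the nilpotent case $\psi=0$. In general, $|\lambda|\le q_*<1$ gives, for $0\le\theta\le1$,
$$|1-\psi\theta|=\frac{|\kappa-\lambda(\theta+(1-\theta)\lambda)|}{|\kappa-\lambda^2|}\ge\frac{|\kappa|-q_*}{|\kappa|+1}\ge\frac{q-q_*}{q+1}. \tag{6}$$

If $\tilde A=RAP$, then $\Theta^2=\Theta$. Hence $(I-\psi\Theta)^{-1}=I+\psi(1-\psi)^{-1}\Theta$, which is bounded by (6).

If $R=P^*$ and $\tilde A\ge RAP$, then $\|A^{1/2}P\tilde A^{-1/2}\|\le1$, so $0\le Z\le A^{-1}$. The self-adjoint operator $Z^{1/2}AZ^{1/2}$ therefore has its spectrum in $[0,1]$. By (6) and (A2),
$$(I-\psi\Theta)^{-1}=I+\psi AZ^{1/2}(I-\psi Z^{1/2}AZ^{1/2})^{-1}Z^{1/2}$$
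is again bounded.

Block substitution now bounds $(I-\Psi_\infty\Theta)^{-1}$. For $\mu\ge\mu_0$, a Neumann series absorbs the remainder in (5). ∎

The number $q_*$ cannot be replaced by a smaller one.

**Theorem 2.** *Let $Q_\Delta$ be stable. Consider problems $A_n$ that satisfy (A1) and (A2) with a common $c_0$. Suppose that $\mu_n\to\infty$ and that every $z>0$ is a limit of eigenvalues $z_n$ of $A_n$. If $\|\mathbf T_1^k\|\le C'q^k$ for some $C'$ and all $n,L,k$, then $q\ge q_*$.*

*Proof.* Fix $|\zeta|=1$ and write $T=T_1(\zeta)$. By (3), $\|T^k\|\le C'q^k$ for every $n$. Suppose that unit vectors $u_n$ satisfy $(T-\kappa)u_n\to0$. Then $(T^k-\kappa^k)u_n\to0$ for every $k$, and hence $|\kappa|\le q$. The same argument applies to $T^*$.

Let $\xi$ be a unit eigenvector of $SG$ at $(z,\zeta)$, with eigenvalue $\kappa$. Let $x_n$ be a unit eigenvector of $A_n$ for $z_n\to z$. Lemma 2 gives $(T-\kappa)(\xi\otimes x_n)=o(1)+O(z_n/\mu_n)$. Thus $\rho(SG)\le q$.

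Next choose a unit vector $y_n$ with $P^*y_n=0$. Then $A_n^{-1}y_n=Z^*y_n=O(1/\mu_n)$. By Lemma 1,
$$S(A_n)^*(\xi\otimes y_n)=K_\infty^*\xi\otimes y_n+O(1/\mu_n)$$
for unit vectors $\xi$. Moreover, $T_{\rm CGC}(\zeta)^*$ fixes every vector $\xi'\otimes y_n$. Taking for $\xi$ the eigenvectors of $K_\infty^*$ gives $\rho(K_\infty)\le q$. ∎

### 4.2. Arbitrary CFL numbers

Additional fine sweeps remove the threshold on $\mu$. The serial part of the algorithm remains one coarse sweep.

**Theorem 3.** *Let $Q_\Delta$ be smoothing and assume (A1) and (A2). For every $q\in(q_0,1)$ there are $C$ and $\nu_0$, depending only on $q,c_0,Q,Q_\Delta$, such that*
$$\|\mathbf T_\nu^k\|\le Cq^k\qquad\text{for all }\mu>0,\ \nu\ge\nu_0\max(1,1/\mu),\ k\ge0,\ L\ge1 .$$

*Proof.* Let $|\zeta|=1$ and $q'=(q_0+q)/2$. By Lemma 3(a), there is $z_1>0$ with $\rho(GS^\nu)\le q'$ for $z\le z_1$ and all $\nu$. By Lemma 3(b), the same holds for $z\ge z_1$ once $\nu$ is large. So (F1) bounds the resolvent of $G(A)S(A)^\nu$ on $|\kappa|\ge q$, uniformly in these $\nu$. Lemmas 2 and 3 give
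$$\|T_{\rm CGC}(\zeta)S(A)^\nu-G(A)S(A)^\nu\|\le\frac C\mu\|AS(A)^\nu\|\le C\Big(\frac1{\nu\mu}+e^{-c\nu}\Big).$$
For large $\nu_0$, a Neumann series and (F2) yield $\|(T_{\rm CGC}(\zeta)S(A)^\nu)^k\|\le Cq^k$. Finally, for $k\ge1$,
$$T_\nu(\zeta)^k=S(A)^\nu\big(T_{\rm CGC}(\zeta)S(A)^\nu\big)^{k-1}T_{\rm CGC}(\zeta),$$
and the outer factors are bounded. The claim follows from (3). ∎

The matching lower bound needs neither symmetry nor (A1)–(A3).

**Theorem 4.** *Let $A,\tilde A,P,R$ be any operators for which (1) is defined, with $\|A\|=\mu>0$ and $\ker R\ne\{0\}$. There is $c>0$, depending only on $Q$ and $Q_\Delta$, such that*
$$\sum_{k\ge0}\|\mathbf T_\nu^k\|\ \ge\ \frac c\nu\,\min(L,1/\mu).$$
*In particular, a bound $C'q^k$ with $q<1$ that is valid for all $L$ requires $\nu\ge c(1-q)/(C'\mu)$.*

*Proof.* Choose $0<\varepsilon\le1$ with $\varepsilon\sqrt M\max(\|Q\|,\|Q_\Delta\|)\le1/2$, and let $n=\min(L,\lfloor\varepsilon/\mu\rfloor)$. If $n\le\nu$, then $\min(L,1/\mu)\le2\nu/\varepsilon$, and the term $k=0$ suffices. Otherwise we may replace $L$ by $n$, because $\mathbf T_\nu^k$ for $n$ steps is a leading block of $\mathbf T_\nu^k$ for $L$ steps.

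Take $0\ne x\in\ker R$, and let $r$ equal $x$ at every node of every step. The matrix $\mathbf D=I-EH$ satisfies $\|\mathbf D^{-1}\|\le n\sqrt M$, so $\|\mathbf D^{-1}QA\|\le1/2$. On step $l$, the vector $\mathbf D^{-1}r$ equals $lx$ at every node. Hence $e=\mathbf M^{-1}r$ exists and
$$\|e\|\ge\tfrac23\|\mathbf D^{-1}r\|\ge\tfrac n3\|r\| .$$

Since $Rr=0$, we have $\mathbf T_{\rm CGC}e=e$. With $\mathbf S=I-\hat{\mathbf B}^{-1}\mathbf M$, it follows that
$$(I-\mathbf T_\nu)e=\sum_{j=0}^{\nu-1}\mathbf S^j\hat{\mathbf B}^{-1}r .$$
Now $\mathbf S=EH+O(\mu)$, and all powers of $EH$ have norm at most $\sqrt M$. Thus $\|\mathbf S^j\|\le\sqrt M(1+C\mu)^j\le C$ for $j\le n$, and $\|(I-\mathbf T_\nu)e\|\le C\nu\|r\|$. If the sum in the theorem is finite, then $e=\sum_k\mathbf T_\nu^k(I-\mathbf T_\nu)e$, and the claim follows. ∎

**Remark 1.** The matrix $\mathbf T_1$ is block triangular with diagonal blocks $K(A)T_{\rm CGC}(0)$. Under the assumptions of Lemma 2, this gives $\rho(\mathbf T_1)\le C\mu$ for every $L$, which sharpens the bound $c\mu^{1/L}$ of [2] in our setting. By Theorem 4, this small spectral radius does not imply fast convergence when $L$ is large.

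## 5. The quadrature layer

It remains to find preconditioners that are smoothing and have $q_*<1$.

### 5.1. A scalar criterion

Fix $z>0$ and put $X(\omega)=Q_\Delta-\omega(Q_\Delta-Q)$. Then $I+zX(\omega)=(I+zQ_\Delta)(I-\omega K)$. For $|\omega|\rho(K)<1$, define
$$g(\omega)=e_M^T(I+zX(\omega))^{-1}\mathbf 1=\sum_{j\ge0}r_j\omega^j,$$
$$f(\omega)=\frac{1+\omega}2\,g(\omega)+\frac{1-\omega}2\,g(-\omega)=r_0+\sum_{j\ge1}(r_{2j-1}+r_{2j})\omega^{2j}.$$

**Lemma 4.** *Let $Q_\Delta$ be stable, $|\zeta|=1$, $\omega\neq0$ and $|\omega|\rho(K)<1$. If $\omega^{-1}$ is an eigenvalue of $S$, then $|g(\omega)|=1$. If $\omega^{-2}$ is an eigenvalue of $SG$, then $|f(\omega)|=1$.*

*Proof.* By (2),
$$SG=K^2+\frac{\zeta}{1-\zeta r_0}(I+K)\varphi\,e_M^TK .$$
So $S$ and $SG$ are rank-one updates of $K$ and $K^2$. The determinant formula for such updates gives
$$\det(I-\omega S)=\det(I-\omega K)\,(1-\zeta g(\omega)),$$
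$$\det(I-\omega^2SG)=\det(I-\omega^2K^2)\,\frac{1-\zeta f(\omega)}{1-\zeta r_0}.$$
The determinants on the right do not vanish. ∎

### 5.2. Any number of nodes

The weights $(1\pm\omega)/2$ in $f$ are complex, so $|g|<1$ does not by itself give $|f|\le1$. The next inequality closes this gap by using that the quadrature matrices are real.

**Lemma 5.** *Let $h$ be holomorphic on $\operatorname{Re}s>0$, with $|h|<1$ and $h(\bar s)=\overline{h(s)}$. If $0<\sigma<1$ and $|\omega|^2=1/\sigma$, then*
$$\Big|\frac{1+\omega}2\,h(1-\sigma\omega)+\frac{1-\omega}2\,h(1+\sigma\omega)\Big|\le1 .$$

*Proof.* Write $x=\sigma\omega=\xi+i\eta$, so that $\xi^2+\eta^2=\sigma$. Put
$$h_1=h(1-x),\qquad h_2=h(1+x),\qquad b_j=|\operatorname{Im}h_j|,\qquad d_j=1-|h_j|^2,$$
$$\delta_1=\frac{d_1}{1-\xi},\qquad \delta_2=\frac{d_2}{1+\xi}.$$
The Schwarz–Pick lemma on the half-plane states that
$$4\operatorname{Re}s\,\operatorname{Re}t\;|1-h(s)\overline{h(t)}|^2\le|s+\bar t|^2(1-|h(s)|^2)(1-|h(t)|^2).$$
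Take $s=1\mp x$ and $t=\bar s$. Since $|1-h_j^2|^2=d_j^2+4b_j^2$, we obtain
$$2b_j\le|\eta|\delta_j . \tag{7}$$
The choice $s=1-x$, $t=1+\bar x$ gives $|1-h_1h_2|^2\le\delta_1\delta_2$. Therefore
$$d_1+d_2\le2\operatorname{Re}(1-h_1h_2)\le\delta_1+\delta_2 . \tag{8}$$
In particular, $\xi(\delta_1-\delta_2)=\delta_1+\delta_2-d_1-d_2\ge0$.

Let $\chi=1-h_1\bar h_2$. From (8),
$$2\operatorname{Re}\chi\le\delta_1+\delta_2+4b_1b_2 . \tag{9}$$
Since $|\operatorname{Re}h_j|\le1-d_j/2$, estimate (7) also gives
$$4|\eta|\,|\operatorname{Im}\chi|\le4|\eta|(b_1+b_2)-2|\eta|(b_1d_2+b_2d_1)\le2\eta^2(\delta_1+\delta_2)-8b_1b_2 . \tag{10}$$

Denote the expression to be estimated by $\Lambda$. Its two weights add up to one, so
$$4\sigma(1-|\Lambda|^2)=|1+x|^2d_1+|1-x|^2d_2-2(1-\sigma)\operatorname{Re}\chi-4\eta\operatorname{Im}\chi .$$
Using $\xi^2+\eta^2=\sigma$, we find
$$|1+x|^2d_1+|1-x|^2d_2=(1-\sigma+2\eta^2)(\delta_1+\delta_2)+(1-\sigma)\xi(\delta_1-\delta_2).$$
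Inserting (9) and (10) yields
$$4\sigma(1-|\Lambda|^2)\ge(1-\sigma)\xi(\delta_1-\delta_2)+4(1+\sigma)b_1b_2\ge0 .\qquad∎$$

Let $W=\operatorname{diag}(w_j)$ and $\langle x,y\rangle_W=y^*Wx$.

**Definition 2.** The *symmetrized LU preconditioner* is
$$Q_\Delta=t\,Q_{\rm LU}W^{-1}\mathcal U^{-T}W,$$
where $t>0$ is chosen so that the smallest eigenvalue of $V=Q^{-1}Q_\Delta$ is one.

This matrix is lower triangular, so a sweep has the usual cost. The matrix $V=t\,\mathcal U^{-1}W^{-1}\mathcal U^{-T}W$ is self-adjoint and positive definite for $\langle\cdot,\cdot\rangle_W$. Hence $t$ is well defined and $V\ge I$.

**Theorem 5.** *Let $M\ge1$. Let $Q_\Delta$ be real and lower triangular, and let $V=Q^{-1}Q_\Delta$ be self-adjoint with $V\ge I$ for $\langle\cdot,\cdot\rangle_W$. Then $Q_\Delta$ is smoothing and*
$$q_*=\rho(K_\infty)=1-1/\lambda_{\max}(V)<1 .$$

*Proof.* We start from the algebraic stability of Radau collocation [17], in the form
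$$2\operatorname{Re}\langle Q^{-1}(x-a\mathbf 1),x\rangle_W\ge|x_M|^2-|a|^2\qquad(x\in\mathbb C^M,\ a\in\mathbb C). \tag{11}$$
To see this, let $u$ be the polynomial of degree at most $M$ with $u(0)=a$ and $u(\tau_m)=x_m$. The left side is the Radau quadrature of $(|u|^2)'$, and the right side is its integral. The rule is exact up to degree $2M-2$. Apart from terms of that degree, $(|u|^2)'$ is a nonnegative multiple of $(\tau-1)\prod_{m=1}^{M-1}(\tau-\tau_m)^2$. This polynomial has quadrature zero and negative integral, which proves (11).

Since $K_\infty=I-V^{-1}$, its spectral radius is as stated. Take any $\sigma\in(0,1)$ with $\sigma\ge\rho(K_\infty)$, and put
$$V_s=V-\frac{1-s}{\sigma}(V-I).$$
Then $V_0\ge0$ and $V_1=V$. For $\operatorname{Re}s>0$, the self-adjoint part of $V_s$ is at least $\min(1,\operatorname{Re}s)V$. If $(I+zQV_s)x=a\mathbf 1$, then (11) gives
$$|x_M|^2+2z\operatorname{Re}\langle V_sx,x\rangle_W\le|a|^2 .$$
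The case $a=0$ shows that $I+zQV_s$ is invertible. The case $a=1$ shows that
$$h(s)=e_M^T(I+zQV_s)^{-1}\mathbf 1$$
satisfies the assumptions of Lemma 5.

In particular, $I+zQ_\Delta$ is invertible for all $z>0$. As $Q_\Delta$ is real, triangular and invertible, its diagonal is positive. Since $X(\omega)=QV_{1-\sigma\omega}$, we obtain $\rho(K)\le\sigma$ and
$$g(\omega)=h(1-\sigma\omega),\qquad |g(\omega)|<1\qquad(|\omega|<1/\sigma).$$
Also $v=\langle V\mathbf 1,\mathbf 1\rangle_W\ge1$. Thus $Q_\Delta$ is stable, and by Lemma 4 it is smoothing.

Lemma 5 gives $|f|\le1$ on the circle $|\omega|=\sigma^{-1/2}$. Since $|f(0)|<1$, the maximum principle gives $|f|<1$ inside it. By Lemma 4, $\rho(SG)\le\sigma$ for all $z$ and $\zeta$. Letting $\sigma$ decrease to $\rho(K_\infty)$ completes the proof. ∎

### 5.3. The standard preconditioners

For the usual choices of $Q_\Delta$, a finite comparison of coefficients covers all $z$ and $\zeta$ at once.

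**Theorem 6.** *The LU preconditioner with $M\le5$ and the implicit Euler preconditioner with $M\le3$ are smoothing and have $q_*<1$.*

*Proof.* For $M=1$ we have $Q_\Delta=Q$, and Theorem 5 applies. For $M\ge2$, write $g=p/d$ with
$$d=\det(I+zX(\omega))=\sum d_{ij}z^i\omega^j,\qquad p=\det\big(I+z(I-H)X(\omega)\big)=\sum p_{ij}z^i\omega^j .$$
This follows from $g=1-ze_M^TX(I+zX)^{-1}\mathbf 1$ and the rank-one determinant formula. Define
$$\alpha=\sum_i d_{i0}z^i,\qquad \beta=\sum_i\sum_{j\ge1}|d_{ij}|z^i,\qquad \gamma=\sum_{i,j}|p_{ij}|z^i .$$
Their constant terms are $1$, $0$ and $1$. Expanding the determinants gives the following coefficients of $z,\dots,z^M$. They are multiplied by $n_M=(2M-1)!/(M-1)!$ and are accurate to within $0.1$. The values of $v$ are rounded to two decimals.

| $Q_\Delta$ | $M$ | $v$ | $n_M\alpha$ | $n_M\beta$ | $n_M\gamma$ |
|---|---|---|---|---|---|
| Euler | 2 | 1 | 6, 1.3 | 2, 0.3 | 2, 0 |
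| Euler | 3 | 1 | 60, 18.3, 1.6 | 24, 14.2, 1.2 | 24, 3, 0 |
| LU | 2 | 1.15 | 4.9, 1 | 0.9, 0 | 2, 0 |
| LU | 3 | 1.21 | 49.2, 12.4, 1 | 13.2, 4.2, 0 | 24, 3, 0 |
| LU | 4 | 1.25 | 696.7, 202.4, 24.0, 1 | 216.7, 109.3, 11.6, 0 | 360, 60.1, 4, 0 |
| LU | 5 | 1.26 | 12648.5, 4003.1, 590.5, 40.0, 1 | 4248.5, 2625.9, 483.3, 24.7, 0 | 6720, 1261.2, 120.6, 5, 0 |

For the last row, the full expansions with rounded coefficients are
$$\begin{aligned}n_5d={}&15120+(12648.5-4248.5\omega)z+(4003.1-2264.5\omega+361.4\omega^2)z^2\\&+(590.5-376.7\omega+96.4\omega^2-10.2\omega^3)z^3\\&+(39.96-18.90\omega+4.80\omega^2-0.95\omega^3+0.09\omega^4)z^4+z^5,\\ n_5p={}&15120-(6474.8+245.2\omega)z+(1184.2+76.5\omega-0.6\omega^2)z^2\\&-(113.03+7.27\omega-0.30\omega^2+0.01\omega^3)z^3+5z^4 .\end{aligned}$$

In the first five rows, the coefficients of $z,\dots,z^M$ in $\alpha-\beta-\gamma$ are all positive. In the last row,
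$$n_5(\alpha-\beta-\gamma)\ge1679z+z^2(115-14z+9z^2)>0 .$$
So $\alpha>\beta+\gamma$ for all $z>0$ in every case.

The polynomial $\alpha=\det(I+zQ_\Delta)$ has degree $M$ and positive coefficients, so the diagonal of $Q_\Delta$ is positive. Since $\alpha>\beta$, the polynomial $d$ has no zero with $|\omega|\le1$, which means $\rho(K)<1$. The same comparison for the coefficient of $z^M$, which is $\det Q_\Delta\det(I-\omega K_\infty)$, gives $\rho(K_\infty)<1$.

Expanding $g=(p/\alpha)\sum_{k\ge0}(1-d/\alpha)^k$ in powers of $\omega$ gives
$$\sum_j|r_j|\le\frac{\gamma}{\alpha-\beta}<1 .$$
Hence $Q_\Delta$ is stable, and $|g|,|f|<1$ for $|\omega|\le1$. By Lemma 4, $\rho(S)<1$ and $\rho(SG)<1$. In particular, $Q_\Delta$ is smoothing. Finally, $\rho(SG)$ extends continuously to $z=\infty$ with value $\rho(K_\infty)^2$, and Lemma 3(a) keeps it away from one as $z\to0$. Compactness gives $q_*<1$. ∎

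### 5.4. Assembling the results

Theorems 1, 3, 5 and 6 combine to the following statement.

**Corollary.** *Let $A$ and $\tilde A$ be self-adjoint and positive definite, and assume (A1)–(A3). Let $Q_\Delta$ be the symmetrized LU preconditioner with any $M$, the LU preconditioner with $M\le5$, or implicit Euler with $M\le3$. There are $q<1$ and $C,\mu_0,\nu_0$, depending only on $c_0,Q,Q_\Delta$, such that*
$$\|\mathbf T_\nu^k\|\le Cq^k\qquad\text{for all }k\text{ and }L,$$
*provided that either $\nu=1$ and $\mu\ge\mu_0$, or $\nu\ge\nu_0\max(1,1/\mu)$.*

**Remark 2.** For LU, the matrix $K_\infty$ is nilpotent, so the stiff limit of a fixed spatial matrix suggests a convergence factor tending to zero. Under the refinement of Theorem 2, this fails once uniformity in $L$ is required. By Lemma 3(a), the factor is then at least $q_0$, which is $3/23$ for $M=2$ and about $0.21$ for $M=5$.

## 6. Model problems

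### 6.1. Diffusion with finite differences

Consider the periodic problem $u_t=a\,u_{xx}$ of [1], with central differences on meshes of widths $\Delta x$ and $2\Delta x$ and discrete $L^2$ norms. Then $\mu=4a\Delta t/\Delta x^2$. Let $R$ be full weighting. Let $P$ keep the coarse values and fill in the midpoints with a fixed stencil that is exact for linear functions.

All operators preserve both the constants and the vectors of mean zero. On constants, $A$ and $\tilde A$ vanish and $PR=I$, so $\mathbf T_{\rm CGC}=0$. We may therefore restrict to vectors of mean zero, where $A$ and $\tilde A$ are positive definite.

On the harmonics $\theta$ and $\theta+\pi$ with $0<|\theta|\le\pi/2$, put $s=\sin^2(\theta/2)$ and $s'=1-s\ge1/2$. Then
$$A=\mu\operatorname{diag}(s,s'),\qquad \tilde A=\mu ss',\qquad R=(s',\,s),\qquad P=(1-\epsilon,\,\epsilon)^T,$$
where $|\epsilon|/s$ is bounded by a constant that depends only on the stencil. It follows that $RAP=\tilde A$ and
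$$\mu Y=(-1,-1),\qquad \mu Z=\binom{1}{-1}\Big(\frac\epsilon s,\,-\frac{1-\epsilon}{s'}\Big),\qquad AP\tilde A^{-1}=\Big(\frac{1-\epsilon}{s'},\,\frac\epsilon s\Big)^T .$$
On the remaining mode $\theta=\pi$ we have $R=0$ and $Z=1/\mu$. Thus (A1)–(A3) hold with $c_0$ independent of $\Delta x$ and $\Delta t$.

For $\Delta t=\Delta x=1/N$, the eigenvalues $4aN\sin^2(\pi j/N)$ become dense in $(0,\infty)$ as $N\to\infty$. Theorem 2 therefore applies to this family.

### 6.2. Diffusion with finite elements

Take a self-adjoint, uniformly elliptic second-order operator with Dirichlet conditions and full $H^2$ regularity. Variable coefficients and any space dimension are allowed. Use nested conforming spaces on quasi-uniform meshes of widths $h$ and $2h$, with the $L^2$ inner product.

Then $P$ is the inclusion, $R=P^*$, $RP=I$ and $\tilde A=RAP$. The standard $L^2$ error estimate and the inverse inequality [12] bound $\|Z\|$ by a multiple of $h^2/\Delta t$ and $\mu$ by a multiple of $\Delta t/h^2$. Since $Y=RZ$ and $AP\tilde A^{-1}=P-AZP$, assumptions (A1)–(A3) hold uniformly in $h$ and $\Delta t$.

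## 7. Conclusion and outlook

For self-adjoint parabolic problems and the preconditioners of Section 5, the two-grid form of PFASST comes with two-grid convergence. One sweep per level suffices above a fixed CFL number, and the best uniform rate tends to $q_*$ as the CFL number grows under refinement. For small CFL numbers, the required number of fine sweeps has order $1/\mu$. Several questions remain.

**Moderate CFL numbers.** We have not computed $\mu_0$. Theorem 4 shows that some threshold is needed, but the behavior of the one-sweep method at intermediate $\mu$ is not determined.

**More nodes for the standard sweeps.** We have not verified $q_*<1$ for LU with $M\ge6$ or for implicit Euler with $M\ge4$. The latter includes the five-node diffusion experiment of [1]. For implicit Euler, Theorems 1 and 2 reduce the question at large $\mu$ to evaluating $q_*$ from $M\times M$ matrices.

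**Other problems and more levels.** For advection, only the lower bound of Theorem 4 applies. Upper bounds for non-self-adjoint or nonlinear problems, for coarsening in the nodes, and for more than two levels are not covered here.
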